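# On a Block-Regularized Iterative Method for Convex Indefinite Least-Squares Problems That Is Backward Stable Regardless of Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops a balanced block-regularized (BBR) iterative method for the indefinite least-squares (ILS) problem with matrix $A\in\mathbb R^{m\times n}$ and signature matrix $J$. We assume that $A^TJA$ is positive semidefinite, and make no assumption on rank or conditioning. The method works in one floating-point precision with unit roundoff $u$. For every small tolerance $\varepsilon\ge Cm^3u$, and barring overflow and underflow, its output satisfies exactly the normal equation of an ILS problem within relative distance $O(\varepsilon)$ of the given one. The output is the minimizer of that problem whenever perturbations of this size keep $A^TJA$ positive definite. If $A^TJA\succeq\delta A^TA$ with $\delta\ge0$, the method takes $O((\delta+\varepsilon)^{-1/2}\log(1/\varepsilon)\log\log(1/\varepsilon))$ preconditioned iterations. This count is optimal up to the logarithmic factors among deterministic methods that access the negative block of $A$ through matrix-vector products, when the dimension is unrestricted.

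## 1 Introduction

The indefinite least-squares (ILS) problem of Chandrasekaran, Gu and Sayed [1] is
$$
\min_x\ (b-Ax)^TJ(b-Ax),\qquad A=\begin{bmatrix}A_1\\A_2\end{bmatrix},\qquad J=\begin{bmatrix}I_p&0\\0&-I_q\end{bmatrix},\tag{1.1}
$$
where $A_1\in\mathbb R^{p\times n}$, $A_2\in\mathbb R^{q\times n}$ and $m=p+q\ge n$. It arises in total least squares and in $H^\infty$ smoothing. Its normal equation is $A^TJ(b-Ax)=0$. A minimizer can exist only if the objective is convex, that is,
$$
H:=A^TJA\succeq0.\tag{1.2}
$$
We assume (1.2) throughout. The *margin* $\delta$ is the largest number in $[0,1]$ with $H\succeq\delta A^TA$. It may be zero.

We scale the data by powers of two so that $\tfrac12\le\|A\|,\|b\|\le1$. The backward error of a vector $y$ is then
$$
\eta(y)=\min\big\{\max(\|E\|,\|f\|):\ (A+E)^TJ\big(b+f-(A+E)y\big)=0\big\};\tag{1.3}
$$
cf. [2]. A method is backward stable if $\eta$ is at most a polynomial in $m$ times the unit roundoff. The same $E$ occurs twice in (1.3), so this asks for more than a small perturbation of $H$ or of an augmented matrix.

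For dense problems with $H\succ0$, the QR-Cholesky method [1] and the method of Xu [3] are backward stable. A cheaper hyperbolic QR method was analyzed in [4]. For large sparse problems there are conjugate gradient, SOR and block-splitting methods [5, 6, 7]. Recently, Khatun [8] proposed the block-regularized splitting (BRS) and its relaxed form (RBRS), with the aim of preserving sparsity without giving up numerical stability. The BRS splitting regularizes the diagonal blocks of the augmented system by a scalar $\alpha>0$ and a positive definite matrix $S$. In exact arithmetic it converges for all such $\alpha$ and $S$ when $H\succ0$. To our knowledge, no iterative method for (1.1) with $pq>0$ has been proved backward stable.

Such proofs are recent even for ordinary least squares. Epperly, Meier and Nakatsukasa [9] gave one for matrices of full numerical rank; see also [10], and [11] for square systems. For semidefinite linear systems, Dereziński, Nakatsukasa and Rebrova [12] reach backward error $\varepsilon$ in $O(\varepsilon^{-1/2})$ products for any condition number. Applied to the normal equation, their result perturbs $H$ rather than $A$.

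The indefinite case has an additional difficulty. For an ill-conditioned problem, perturbations of the size of the rounding errors in one product with $A$ can make $H$ indefinite. Regularization restores definiteness, but parameters fixed in advance introduce too much bias (Example 1). We resolve this by balancing the two regularization parameters against each other. The contributions are the following.

- We show that a balanced block regularization is exactly a rank-one perturbation of $A$ of norm $\varepsilon$. Under (1.2), the regularized system has an inverse of norm at most $7$ in suitably scaled norms.
- We construct the BBR method and prove that its computed output satisfies $\eta\le60\varepsilon$. This holds in one working precision, for every problem satisfying (1.2) and every small $\varepsilon\ge Cm^3u$ (Theorem 2).
- The method takes $O((\delta+\varepsilon)^{-1/2}\log(1/\varepsilon)\log\log(1/\varepsilon))$ iterations and does not need to know $\delta$. Each iteration uses products with $A$ and $A^T$ and a triangular factor of the RBRS matrix $S+A_1^TA_1$, with $S=\beta I$.
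- We prove that a deterministic method accessing $A_2$ through products needs $\Omega((\delta+\varepsilon)^{-1/2})$ of them, in the worst case over all dimensions (Theorem 3).

Several ingredients have earlier sources. A Tikhonov parameter proportional to $\|b-Ax\|/\|x\|$, with an associated rank-one perturbation, occurs in robust least squares [13, 14]. Scaling of the augmented system is classical [15]. The perturbation in Lemma 3.1 is modeled on that of Waldén, Karlson and Sun [16]. We use Polyak's momentum [17] inside iterative refinement, as in [9], and we rely on the difference between recomputed and updated residuals studied in [18, 19].

Section 2 introduces the balanced regularization and the BBR method, and Section 3 bounds its backward error. Section 4 gives the implementation and its rounding error analysis. Section 5 contains the lower bound and an example, and Section 6 concludes.

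**Notation.** The norm $\|\cdot\|$ is the 2-norm, and $\|x\|_G=(x^TGx)^{1/2}$ for $G\succ0$. We write $(w,x)$ for a stacked column vector. The letters $c$ and $C$ denote absolute constants, and $a\lesssim a'$ means $a\le Ca'$.

## 2 Balanced Block Regularization of the Augmented System

We use the standard model of binary floating-point arithmetic with unit roundoff $u$, without overflow or underflow. For a suitable constant $c$, the number $\bar u=cm^3u$ has the following properties [20, Chapters 3, 8 and 19].

- The computed $Ax$, $A^Tw$ and $x^Ty$ have errors at most $\bar u\|x\|$, $\bar u\|w\|$ and $\bar u\|x\|\|y\|$.
- Adding or subtracting two vectors causes a componentwise relative error at most $\bar u$. So does multiplying a vector by a scalar or a diagonal matrix, including the error in forming the multiplier.
- A computed solve with a triangular matrix $B$ is exact for some $B+\Delta$ with $\|\Delta\|\le\bar u\|B\|$.
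- The computed Householder triangular factor of a matrix $Z$ with at most $2m$ rows and $n$ columns is exact for some $Z+\Delta$ with $\|\Delta\|\le\bar u\|Z\|$.

The tolerance $\varepsilon$ is a floating-point number satisfying
$$
\theta:=\bar u/\varepsilon\le c_0,\qquad \varepsilon\le c_0.\tag{2.1}
$$
Here $c_0$ is a sufficiently small absolute constant, chosen after all the others.

For $\alpha\in[\varepsilon,\tfrac12]$ we always put $\beta=\varepsilon^2/\alpha$. Thus
$$
2\varepsilon^2\le\beta\le\varepsilon\le\alpha,\qquad \bar u/\sqrt\beta=\theta\sqrt\alpha,\qquad \bar u/\sqrt\alpha=\theta\sqrt\beta.\tag{2.2}
$$
Consider the regularized augmented system
$$
\mathcal K_\alpha z:=\begin{bmatrix}J-\alpha I&A\\A^T&-\beta I\end{bmatrix}\begin{bmatrix}w\\x\end{bmatrix}=\begin{bmatrix}b\\0\end{bmatrix}=:\bar b.\tag{2.3}
$$
In the three-by-three form of [8], its diagonal blocks are $(1-\alpha)I_p$, $\beta I_n$ and $(1+\alpha)I_q$. These are the diagonal blocks of the BRS preconditioner with $S=\beta I$, except that $\alpha$ changes sign in the first one.

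The following observation motivates the method.

**Lemma 2.1.** *If $(w,x)$ solves (2.3) and satisfies the balance condition $\alpha\|w\|^2=\beta\|x\|^2$, then $\eta(x)\le\varepsilon$.*

*Proof.* Both vectors are nonzero because $b\ne0$. Put $E=-\varepsilon\,wx^T/(\|w\|\|x\|)$. The balance condition gives $Ex=-\alpha w$ and $E^Tw=-\beta x$. Hence (2.3) reads $b-(A+E)x=Jw$ and $(A+E)^Tw=0$. ∎

We measure solutions and residuals of (2.3) in the mutually dual norms
$$
|(w,x)|^2=\alpha\|w\|^2+\beta\|x\|^2,\qquad |(g,h)|_*^2=\|g\|^2/\alpha+\|h\|^2/\beta .
$$
Define
$$
\Omega=(J-\alpha I)^{-1},\qquad G=A^T\Omega A+\beta I,\qquad \varphi(w)=w^T(b-Jw).
$$
The diagonal matrix $\Omega$ satisfies $\Omega\succeq J+\tfrac23\alpha I$ and $\|\Omega\|\le2$. Therefore
$$
(\delta+\tfrac23\alpha)A^TA+\beta I\ \preceq\ G\ \preceq\ 2A^TA+\beta I.\tag{2.4}
$$

**Lemma 2.2.** *Let $z=(w,x)$ be arbitrary and let $e=\mathcal K_\alpha z-\bar b$. Then:*

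*(a) $|z|\le7|\mathcal K_\alpha z|_*$ and $|\mathcal K_\alpha z|_*\lesssim|z|/\varepsilon$;*

*(b) $\sqrt\beta\le4|z|+2\varepsilon|e|_*$;*

*(c) $\big|\varphi(w)-(\beta\|x\|^2-\alpha\|w\|^2)\big|\le|e|_*\,|z|$.*

*Proof.* (a) Write $\mathcal K_\alpha z=(g,h)$. Then $w=\Omega(g-Ax)$ and $Gx=A^T\Omega g-h$. By (2.4), we have $4\alpha\|Ax\|^2+\beta\|x\|^2\le6\|x\|_G^2$. Consequently,
$$
\|x\|_G^2\le2\|Ax\|\|g\|+\|x\|\|h\|\le\sqrt6\,\|x\|_G\,|(g,h)|_* .
$$
It follows that
$$
|z|\le|(\Omega g,0)|+|(-\Omega Ax,x)|\le2\alpha|(g,h)|_*+\sqrt6\,\|x\|_G\le7|(g,h)|_* .
$$
The second inequality follows from $\|g\|\le\frac32\|w\|+\|x\|$, $\|h\|\le\|w\|+\beta\|x\|$ and (2.2).

(b) Now write $e=(g,h)$. Since $\beta\le\alpha$,
$$
\tfrac12\le\|b\|\le\tfrac32\|w\|+\|x\|+\|g\|\le2|z|/\sqrt\beta+\sqrt\alpha\,|e|_* .
$$
Multiply by $2\sqrt\beta$.

(c) With $e=(g,h)$ we have
$$
b-Ax-Jw=-\alpha w-g,\qquad A^Tw=\beta x+h.\tag{2.5}
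$$
Hence $\varphi(w)=\beta\|x\|^2-\alpha\|w\|^2+h^Tx-g^Tw$, and the Cauchy–Schwarz inequality applies. ∎

Fix $\kappa=10^{-3}$. We call $z$ *admissible for $\alpha$* if
$$
|\mathcal K_\alpha z-\bar b|_*\le\kappa|z|.\tag{2.6}
$$
Section 4 constructs a routine $\mathrm{Solve}(\alpha)$ that returns an admissible vector. By Lemma 2.2(c), $\varphi$ measures the imbalance of such a vector, so we bisect on its computed value $\hat\varphi$. Rounding errors make the output of Solve discontinuous in $\alpha$. The search therefore finishes on the segment between two computed solutions.

**Algorithm 1** (The BBR method).

1. Put $\alpha_-=\varepsilon$ and $\alpha_+=\frac12$. Compute $z_\pm=(w_\pm,x_\pm)=\mathrm{Solve}(\alpha_\pm)$.
2. If $\hat\varphi(w_-)\le0$, return $x_-$. If $\hat\varphi(w_+)>0$, return $x_+$.
3. While $\alpha_+>(1+\kappa)\alpha_-$, put $\alpha=\sqrt{\alpha_-\alpha_+}$ and $z=(w,x)=\mathrm{Solve}(\alpha)$. If $\hat\varphi(w)>0$, replace $(\alpha_-,z_-)$ by $(\alpha,z)$. Otherwise replace $(\alpha_+,z_+)$.
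4. Let $z(\tau)=(w(\tau),x(\tau))$ be the computed value of $(1-\tau)z_-+\tau z_+$, with $z(0)=z_-$ and $z(1)=z_+$. Bisect $[0,1]$ to find $\tau_-<\tau_+\le\tau_-+\bar u$ with $\hat\varphi(w(\tau_-))>0\ge\hat\varphi(w(\tau_+))$. Return $x(\tau_-)$.

Neither bisection requires monotonicity. Each only maintains a change of sign.

## 3 Backward Error Analysis of the BBR Method

We first need a version of Lemma 2.1 that tolerates errors.

**Lemma 3.1.** *Suppose that $y\in\mathbb R^n$, $w\in\mathbb R^m$ and $\zeta\ge0$ satisfy*
$$
\|b-Ay-Jw\|\le\zeta(1+\|y\|),\qquad\|A^Tw\|\le\zeta\|w\|,\qquad|\varphi(w)|\le\zeta\|w\|(1+\|w\|).\tag{3.1}
$$
*Then $\eta(y)\le20\zeta$.*

*Proof.* Assume first the stronger bound $|\varphi(w)|\le\zeta\|w\|$. Let $P$ be the orthogonal projector onto the span of $w$. Put $g=b-Ay-Jw$ and $y_0=y/\|y\|$, with $y_0=0$ if $y=0$. Define
$$
E=-PA+\frac{(I-P)g\,y_0^T}{1+\|y\|},\qquad f=-P(b-Jw)-\frac{(I-P)g}{1+\|y\|}.
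$$
Then $(A+E)^Tw=0$ and
$$
b+f-(A+E)y-Jw=(I-P)(b-Jw-Ay-g)=0.
$$
Each of the four terms defining $E$ and $f$ has norm at most $\zeta$. Thus $\eta(y)\le2\zeta$ in this special case.

Now assume only (3.1). If $\|w\|\le1$, the special case applies with $2\zeta$. If $\zeta>\frac18$, the choice $E=-A$ gives $\eta(y)\le1\le8\zeta$.

It remains to treat $\|w\|>1$ and $\zeta\le\frac18$. Put $a=b-2Jw$ and $a_0=a/\|a\|$. Then $\|a\|\ge\|w\|$, $|\varphi(w)|\le2\zeta\|w\|^2$, and
$$
\varphi(w+ta_0)=\varphi(w)+t\|a\|-t^2a_0^TJa_0 .
$$
This is nonnegative at $t=4\zeta\|w\|$ and nonpositive at $t=-4\zeta\|w\|$. Hence $\varphi(w')=0$ for some $w'$ with $\|w'-w\|\le4\zeta\|w\|\le\frac12\|w\|$. The first inequality in (3.1) gives $\|w\|\le\frac98(1+\|y\|)$. Therefore
$$
\|b-Ay-Jw'\|\le6\zeta(1+\|y\|),\qquad\|A^Tw'\|\le5\zeta\|w\|\le10\zeta\|w'\|.
$$
The special case applies to $w'$ with $10\zeta$. ∎

**Theorem 1.** *Assume (1.2) and (2.1), and suppose that each call of Solve returns an admissible vector. Then the computed output $y$ of Algorithm 1 satisfies $\eta(y)\le60\varepsilon$.*

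*Proof.* Consider any $z=(w,x)$ with $|\mathcal K_\alpha z-\bar b|_*\le4\kappa|z|$. By (2.5),
$$
\|b-Ax-Jw\|\le\alpha\|w\|+4\kappa\sqrt\alpha\,|z|\le1.1\sqrt\alpha\,|z|,\qquad\|A^Tw\|\le1.1\sqrt\beta\,|z|.\tag{3.2}
$$
Put $V=|z|/\sqrt\alpha$, so that $\|w\|\le V$. Lemma 2.2(b) gives $\sqrt\beta\le5|z|$. Hence, by (2.2),
$$
|\hat\varphi(w)-\varphi(w)|\lesssim\bar uV(1+V)\le\theta\sqrt\beta\,|z|+\theta|z|^2\lesssim\theta|z|^2.\tag{3.3}
$$
We treat the three exits of the algorithm in turn.

*Case 1: $\alpha=\beta=\varepsilon$ and $\hat\varphi(w)\le0$.* By (3.3) and Lemma 2.2(c), we have $\beta\|x\|^2-\alpha\|w\|^2\le\frac12|z|^2$. Thus $|z|\le2\sqrt\varepsilon\,\|w\|$. The same two estimates give
$$
-\varepsilon\|w\|^2-\kappa|z|^2\le\varphi(w)\le C\theta|z|^2,
$$
so $|\varphi(w)|\le2\varepsilon\|w\|^2$. From (3.2) we get $\|A^Tw\|\le3\varepsilon\|w\|$ and $\|b-Ax-Jw\|\le2\varepsilon\|w\|$. The last inequality implies $\|w\|\le\frac32(1+\|x\|)$. Hence (3.1) holds with $y=x$ and $\zeta=3\varepsilon$.

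*Case 2: $\alpha=\frac12$, $\beta=2\varepsilon^2$ and $\hat\varphi(w)>0$.* Now $\alpha\|w\|^2-\beta\|x\|^2\le\frac12|z|^2$, so $0<|z|\le2\sqrt\beta\,\|x\|$. This gives $\|w\|\le4\varepsilon\|x\|$. By (3.2), it follows that $\|b-Ax\|\le7\varepsilon\|x\|$. The perturbation $E=(b-Ax)x^T/\|x\|^2$ makes the residual zero, so $\eta(x)\le7\varepsilon$.

*Case 3: the algorithm reaches step 4.* We use the norms belonging to $\alpha=\alpha_-$. Allowing for rounding in the test of step 3, we have $\alpha_+/\alpha\le1+1.1\kappa$. The norms belonging to $\alpha_+$ therefore differ from ours by factors of at most $\sqrt{1+1.1\kappa}$. Also $|(\mathcal K_{\alpha_+}-\mathcal K_\alpha)z_+|_*\le1.1\kappa|z_+|$. Admissibility now gives
$$
|\mathcal K_\alpha z_--\bar b|_*\le\kappa|z_-|,\qquad|\mathcal K_\alpha z_+-\bar b|_*\le3\kappa|z_+|.
$$
Lemma 2.2(a) yields $|z_+-z_-|\le7\kappa|z_-|+21\kappa|z_+|$, and hence $|z_+-z_-|\le29\kappa|z_-|$. All points of the segment thus have norm within three percent of $|z_-|$.

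The rounding error in $z(\tau)$ has norm $\lesssim\bar u|z_-|$. By Lemma 2.2(a), it changes the residual by $\lesssim\theta|z_-|$. The residual is affine in $z$, so the vector $z=(w,x):=z(\tau_-)$ satisfies $|\mathcal K_\alpha z-\bar b|_*\le4\kappa|z|$. In particular, (3.2) and (3.3) apply to it.

Put $w'=w(\tau_+)$. Then $\|w-w'\|\lesssim\bar uV$, so $|\varphi(w)-\varphi(w')|\lesssim\bar uV(1+V)$. Both values are computed with errors of the same order, and $\hat\varphi(w)>0\ge\hat\varphi(w')$. Therefore
$$
|\varphi(w)|\lesssim\bar uV(1+V)\lesssim\theta|z|^2.\tag{3.4}
$$
Lemma 2.2(c) now gives $\big|\beta\|x\|^2-\alpha\|w\|^2\big|\le\frac12|z|^2$. Equivalently,
$$
|z|\le2\sqrt\alpha\,\|w\|\qquad\text{and}\qquad|z|\le2\sqrt\beta\,\|x\|.
$$
Substituting in (3.2), we get $\|b-Ax-Jw\|\le3\varepsilon\|x\|$ and $\|A^Tw\|\le3\varepsilon\|w\|$. Moreover $V\le2\|w\|$, so (3.4) gives $|\varphi(w)|\le\varepsilon\|w\|(1+\|w\|)$. Hence (3.1) holds with $y=x$ and $\zeta=3\varepsilon$.

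Lemma 3.1 completes the proof in Cases 1 and 3. ∎

## 4 Solution of the Regularized Systems

### 4.1 Algorithmic Implementation

Given $\alpha$, let $\hat R$ be the computed Householder triangular factor of
$$
Z=\begin{bmatrix}A_1\\\sqrt\beta\,I\end{bmatrix},\qquad Z^TZ=\beta I+A_1^TA_1 .
$$
Put $B=4\hat R$ and $M=B^TB$. Since $\sigma_{\min}(Z)\ge\varepsilon$, we have $\big|\|\hat Rx\|-\|Zx\|\big|\lesssim\theta\|Zx\|$ for all $x$. By (1.2), $A_1^TA_1\preceq A^TA\preceq2A_1^TA_1$. It follows that
$$
2(A^TA+\beta I)\preceq M\preceq32(A^TA+\beta I).\tag{4.1}
$$
Together with (2.4), this gives
$$
\tfrac1{64}(\delta+\alpha)M\preceq G\preceq M.\tag{4.2}
$$

When the residual blocks are eliminated, the stationary iteration associated with the RBRS preconditioner becomes
$$
x\leftarrow x+(S+A_1^TA_1)^{-1}A^TJ(b-Ax).
$$
Algorithm 2 applies this kind of step, with momentum, to the system $Gd=s$.

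**Algorithm 2** ($\mathrm{Inner}_\gamma(s)$). Put $\mu=1-\sqrt\gamma/2$ and $\ell=\lceil12/\sqrt\gamma\rceil$. Start from $d_0=v_0=0$, $t_0=0$ and $r_0=s$. For $k=0,\dots,\ell-1$, compute
$$
\begin{aligned}
v_{k+1}&=\mu v_k+B^{-1}(B^{-T}r_k),& d_{k+1}&=d_k+v_{k+1},\\
t_{k+1}&=\Omega(Ad_{k+1}),& r_{k+1}&=r_k-A^T(t_{k+1}-t_k)-\beta(d_{k+1}-d_k).
\end{aligned}
$$
Return $d_\ell$.

**Remark 1.** The form of the recurrence matters for the analysis. The matrix $A$ is applied to the iterate, so its rounding errors telescope. The matrix $A^T$ is applied to an increment, so its rounding errors only shift the right-hand side slightly.

**Algorithm 3** ($\mathrm{Solve}(\alpha)$). Compute $B$ and put $L=\lceil2\log_2(1/\varepsilon)\rceil$. For $\gamma=4^{-1},4^{-2},\dots$, perform the following steps.

1. Put $x_0=0$. For $j=0,\dots,L$, compute $w_j=\Omega(b-Ax_j)$ and $s_j=A^Tw_j-\beta x_j$. If $j<L$, also compute $x_{j+1}=x_j+\mathrm{Inner}_\gamma(s_j)$.
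2. For $j=L,\dots,2L-1$, compute $d_j=\mathrm{Inner}_\gamma(s_j)$, $t_j=\Omega(Ad_j)$ and $s_{j+1}=s_j-A^Tt_j-\beta d_j$.
3. Sum the vectors $(-t_j,d_j)$ in order of decreasing $j$. Add $(w_L,x_L)$ last to obtain $z$.
4. If the computed values satisfy $|\mathcal K_\alpha z-\bar b|_*\le\frac\kappa2|z|$, return $z$.

### 4.2 Rounding Error Analysis

From (2.4), (4.1), (4.2) and duality we obtain
$$
\begin{gathered}
\sqrt\beta\,\|x\|\le\|x\|_G\le\|x\|_M\lesssim\|x\|,\qquad\|s\|\lesssim\|s\|_{M^{-1}}\le\|s\|_{G^{-1}}\le\|s\|/\sqrt\beta,\\
\|Ax\|\le\|x\|_M,\qquad\|A^Tg\|_{M^{-1}}\le\|g\|,\\
\|Ax\|\lesssim\|x\|_G/\sqrt\alpha,\qquad\|A^Tg\|_{G^{-1}}\lesssim\|g\|/\sqrt\alpha.
\end{gathered}\tag{4.3}
$$
We use (2.2) and (4.3) freely below. All iterates denote computed quantities.

**Lemma 4.1.** *If $(\delta+\alpha)/256\le\gamma\le(\delta+\alpha)/64$, then $d=\mathrm{Inner}_\gamma(s)$ satisfies*
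$$
\|d-G^{-1}s\|_G\le\tfrac14\|s\|_{G^{-1}}.
$$

*Proof.* In exact arithmetic, the error $\xi$ and the momentum $v$ evolve by
$$
T(\xi,v)=(\xi+v',v'),\qquad v'=\mu v-M^{-1}G\xi .
$$
Define
$$
Q(\xi,v)=\xi^TG\xi+\mu\,v^TMv+\xi^T\big((1-\mu)M-G\big)v .
$$
Use an $M$-orthonormal eigenbasis of $M^{-1}G$. By (4.2), each eigenvalue $\lambda$ lies in $[\gamma,1]$. On the corresponding pair of coordinates $a=(\xi,v)$, we have
$$
T=\begin{bmatrix}1-\lambda&\mu\\-\lambda&\mu\end{bmatrix},\qquad Q(a)=\lambda\xi^2+\mu v^2+(1-\mu-\lambda)\xi v=-\det[a,\,Ta].
$$
Since $\det T=\mu$, we get $Q\circ T=\mu Q$. Also $|1-\mu-\lambda|\le\sqrt\lambda$ and $\mu\ge\frac34$. Summing over the eigenvalues gives
$$
\tfrac14\big(\|\xi\|_G^2+\|v\|_M^2\big)\le Q(\xi,v)\le\tfrac32\big(\|\xi\|_G^2+\|v\|_M^2\big).\tag{4.4}
$$
Thus $\sqrt Q$ is a norm, and $T$ contracts it by the factor $\sqrt\mu$.

We turn to the computed sequence. Put $\varrho=\|s\|_{G^{-1}}$ and $\sigma=\bar u/\sqrt\beta=\theta\sqrt\alpha$. Since $\gamma\ge\alpha/256$, we have $\ell\sigma\lesssim\theta$.

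Let $g_k=t_k-\Omega Ad_k$. Let $h_k$ be the sum of the rounding errors made in the first $k$ updates of $r$. Define $\xi_k=d_k-G^{-1}(s+h_k)$. The updates telescope, so
$$
r_k=s+h_k-A^Tt_k-\beta d_k=-G\xi_k-A^Tg_k.\tag{4.5}
$$
We show by induction that, for $k\le\ell$,
$$
\sqrt{Q(\xi_k,v_k)}\le(\mu^{k/2}+Ck\sigma)\varrho,\qquad\|h_k\|_{G^{-1}}\le Ck\sigma\varrho.\tag{4.6}
$$
This holds for $k=0$. Suppose that it holds for some $k<\ell$. For small $c_0$, the two right-hand sides are at most $2\varrho$ and $\varrho$. The estimates of the next two paragraphs use only these weaker bounds, so their constants do not depend on $C$.

By (4.4), the norms $\|\xi_k\|_G$, $\|v_k\|_M$ and $\|d_k\|_G$ are $\lesssim\varrho$. Hence $\|g_k\|\lesssim\bar u\|d_k\|\lesssim\sigma\varrho$, and (4.5) gives $\|r_k\|_{M^{-1}}\lesssim\varrho$. The two triangular solves return
$$
B^{-1}(I+\Delta_2B^{-1})^{-1}(I+\Delta_1B^{-1})^{-T}B^{-T}r_k,\qquad\|\Delta_iB^{-1}\|\lesssim\sigma .
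$$
This differs from $M^{-1}r_k$ by $\lesssim\sigma\varrho$ in the $M$-norm. A componentwise relative error $\bar u$ in a vector $x$ has $M$-norm $\lesssim\bar u\|x\|\le\sigma\|x\|_G$. Using (4.5), we conclude that
$$
\|v_{k+1}-(\mu v_k-M^{-1}G\xi_k)\|_M\lesssim\sigma\varrho,\qquad\|d_{k+1}-d_k-v_{k+1}\|_M\lesssim\sigma\varrho.\tag{4.7}
$$

It follows that $\|d_{k+1}-d_k\|_M\lesssim\varrho$ and $\|g_{k+1}\|\lesssim\sigma\varrho$, and so $\|t_{k+1}-t_k\|\lesssim\varrho$. Therefore
$$
\|h_{k+1}-h_k\|\lesssim\bar u\big(\|r_k\|+\|t_{k+1}-t_k\|+\beta\|d_{k+1}-d_k\|\big)\lesssim\bar u\varrho,
$$
which gives $\|h_{k+1}-h_k\|_{G^{-1}}\lesssim\sigma\varrho$. Combining this with (4.7) and (4.4), we obtain
$$
\sqrt{Q\big((\xi_{k+1},v_{k+1})-T(\xi_k,v_k)\big)}\lesssim\sigma\varrho .
$$
This proves (4.6) for $k+1$.

Finally, $\mu^{\ell/2}\le e^{-3}<\frac1{20}$. By (4.4) and (4.6),
$$
\|d_\ell-G^{-1}s\|_G\le\|\xi_\ell\|_G+\|h_\ell\|_{G^{-1}}\le\big(\tfrac1{10}+3C\ell\sigma\big)\varrho\le\tfrac14\varrho.\qquad∎
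$$

**Lemma 4.2.** *Algorithm 3 returns an admissible vector after $O((\delta+\alpha)^{-1/2}\log(1/\varepsilon))$ steps of the recurrence in Algorithm 2.*

*Proof.* We first examine the test in step 4. For any $z$, the residual $e=\mathcal K_\alpha z-\bar b$ is computed with an error whose dual norm is
$$
\lesssim\frac{\bar u(1+\|w\|+\|x\|)}{\sqrt\alpha}+\frac{\bar u(\|w\|+\beta\|x\|)}{\sqrt\beta}\lesssim\theta\big(\sqrt\beta+|z|\big)\lesssim\theta\big(|z|+|e|_*\big).
$$
The last step uses Lemma 2.2(b). The norms themselves are evaluated with relative error $\lesssim\bar u$. Hence every accepted vector is admissible, and every vector with $|e|_*\le\frac\kappa4|z|$ is accepted.

Some trial value of $\gamma$ lies in the interval of Lemma 4.1. It suffices to show that this trial is accepted, because the costs of the trials form a geometric series. Fix this $\gamma$. Let $z^\star=(w^\star,x^\star)$ be the exact solution of (2.3), and put $N=|z^\star|$. By Lemma 2.2(b), $\sqrt\beta\le4N$.

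*Step 1.* Put $a_j=\|x_j-x^\star\|_G$. Then $1+\|x_j\|\lesssim(N+a_j)/\sqrt\beta$. Hence
$$
w_j=\Omega(b-Ax_j+g_j),\qquad\|g_j\|\lesssim\theta\sqrt\alpha\,(N+a_j).
$$
Since $w_j-w^\star=\Omega(A(x^\star-x_j)+g_j)$, we have $\|w_j\|\lesssim(N+a_j)/\sqrt\alpha$. Hence
$$
s_j=A^Tw_j-\beta x_j+h_j,\qquad\|h_j\|\lesssim\theta\sqrt\beta\,(N+a_j).
$$
Thus $s_j=G(x^\star-x_j)+A^T\Omega g_j+h_j$, and the last two terms have $G^{-1}$-norm $\lesssim\theta(N+a_j)$. The rounding error in the update of $x_j$ obeys the same bound in the $G$-norm. Lemma 4.1 gives
$$
a_{j+1}\le\tfrac14a_j+C\theta(N+a_j)\le\tfrac12a_j+C\theta N.
$$
We have $a_0\lesssim\|x^\star\|\le N/\varepsilon$ and $2^{-L}\le\varepsilon^2$, so $a_L\lesssim N$. Therefore
$$
|(w_L,x_L)|\lesssim N,\qquad\|s_L\|_{G^{-1}}\lesssim N,\qquad|(g_L,h_L)|_*\lesssim\theta N.
$$

*Step 2.* For $j\ge L$ put $\varrho_j=\|s_j\|_{G^{-1}}$. Lemma 4.1 gives $\|d_j\|_G\le\frac54\varrho_j$. Hence $t_j=\Omega(Ad_j+g_j')$ with $\|g_j'\|\lesssim\theta\sqrt\alpha\,\varrho_j$, and so $|(t_j,d_j)|\lesssim\varrho_j$. It follows that
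$$
s_{j+1}=s_j-A^Tt_j-\beta d_j+h_j',\qquad\|h_j'\|\lesssim\theta\sqrt\beta\,\varrho_j .
$$
Equivalently, $s_{j+1}=s_j-Gd_j-A^T\Omega g_j'+h_j'$. Thus $\varrho_{j+1}\le(\frac14+C\theta)\varrho_j\le\frac12\varrho_j$.

*Step 3.* Let $\tilde z$ be the exact value of the sum in step 3. By telescoping,
$$
\mathcal K_\alpha\tilde z-\bar b=\Big(g_L-\sum_jg_j',\ \ s_{2L}-h_L-\sum_jh_j'\Big).
$$
The dual norm of this vector is $\lesssim\theta N+2^{-L}N/\sqrt\beta\lesssim(\theta+\varepsilon)N$.

The $\varrho_j$ at least halve at each step. By backward induction, the computed partial sum that ends with index $j$ therefore has norm $\lesssim\varrho_j$. Adding the rounding errors of all the additions gives $|z-\tilde z|\lesssim\bar uN$. By Lemma 2.2(a), this changes the residual by $\lesssim\theta N$. Hence
$$
|\mathcal K_\alpha z-\bar b|_*\lesssim(\theta+\varepsilon)N .
$$
Lemma 2.2(a) then gives $|z-z^\star|\le N/2$, so $N\le2|z|$. For small $c_0$ the residual is at most $\frac\kappa4|z|$, and $z$ is accepted. ∎

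We can now state the main result.

**Theorem 2.** *Let $\frac12\le\|A\|,\|b\|\le1$, let $A^TJA\succeq0$ have margin $\delta\ge0$, and let $\varepsilon$ satisfy (2.1). In the floating-point model of Section 2, Algorithms 1–3 return a vector $y$ such that*
$$
(A+E)^TJ\big(b+f-(A+E)y\big)=0\qquad\text{for some }E,f\text{ with }\|E\|,\|f\|\le60\varepsilon.
$$
*They use*
$$
O\!\left(\frac{\log(1/\varepsilon)\,\log\log(1/\varepsilon)}{\sqrt{\delta+\varepsilon}}\right)
$$
*products with $A$ and $A^T$, triangular solves and vector operations. In addition they use $O(\log\log(1/\varepsilon))$ triangular factors of matrices $\beta I+A_1^TA_1$, and $O(m\log(1/u))$ further operations.*

*Proof.* The error bound follows from Theorem 1 and Lemma 4.2. Each pass through step 3 of Algorithm 1 halves $\log(\alpha_+/\alpha_-)$, up to rounding. Hence Solve is called $O(\log\log(1/\varepsilon))$ times, always with $\alpha\ge\varepsilon$. Step 4 takes $O(\log(1/u))$ bisections of cost $O(m)$ each. ∎

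With $\varepsilon$ of order $m^3u$, Theorem 2 says that the BBR method is backward stable.

**Corollary 4.3.** *In Theorem 2, suppose that $(A+E)^TJ(A+E)\succ0$ for all $\|E\|\le60\varepsilon$. Then $y$ is the unique minimizer of the perturbed ILS problem. The hypothesis holds if $150\varepsilon\le\sqrt{\delta\,\lambda_{\min}(H)}$.*

*Proof.* Only the last assertion needs proof. We have $\|Ax\|^2\le x^THx/\delta$, $\|x\|^2\le x^THx/\lambda_{\min}(H)$ and $\delta\le1$. For $x\ne0$ it follows that
$$
x^T(A+E)^TJ(A+E)x\ge x^THx-2\|E\|\|Ax\|\|x\|-\|E\|^2\|x\|^2\ge(1-0.8-0.16)\,x^THx>0.\qquad∎
$$

**Remark 2.** Without the hypothesis of Corollary 4.3, Theorem 2 asserts that $y$ is a stationary point of the perturbed problem. It does not assert that this problem is convex. If $q=0$, then $\delta=1$ and $y$ is always a minimizer of the perturbed problem, even when $A$ is rank deficient.

**Remark 3.** The analysis uses only that $B$ is triangular and satisfies (4.1). Any cheaper factor with this property will do, for instance one obtained from a sufficiently accurate sketch of $A_1$. The block $A_2$ is never factorized, and no Gram matrix is formed.

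## 5 A Lower Bound and an Example

Always $\eta(y)\le1$. Expanding the equation in (1.3) therefore gives
$$
\|A^TJ(b-Ay)\|\le3\,\eta(y)\,(1+\|y\|).\tag{5.1}
$$
We combine this with Nemirovsky's resisting-oracle argument [21]. The methods considered below know $A_1$ completely, so solves with $S+A_1^TA_1$ are free for every $S$ that they can construct.

**Theorem 3.** *Let $k\ge0$, $n=p=2k+3$ and $q=n+1$. Consider a deterministic method in exact arithmetic that is given $A_1$ and $b$, and accesses $A_2$ through at most $k$ products with $A_2$ or $A_2^T$. There is a problem with margin $\delta\ge1/(2(n+1)^2)$ on which its output satisfies $\eta(y)\ge1/(48n^2)$.*

*Proof.* Take $A_1=\frac12I$ and $b=e_1$. For orthonormal bases $V_1=e_1,V_2,\dots,V_n$ of $\mathbb R^n$ and $U_1,\dots,U_{n+1}$ of $\mathbb R^{n+1}$, define $A_2V_i=\frac14(U_i+U_{i+1})$. In the basis $(V_i)$ we have $H=\frac1{16}T$, where $T=\operatorname{tridiag}(-1,2,-1)$. Since $\lambda_{\min}(T)\ge4/(n+1)^2$ and $\frac14I\preceq A^TA\preceq\frac12I$, the scaling and the bound on $\delta$ hold.

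We choose the bases while the method runs, starting from $V_1$ and an arbitrary $U_1$. Suppose that the first $j$ vectors of each basis are fixed. Given a query vector, choose the next vector of the relevant basis so that the query lies in the span of its first $j+1$ vectors. Then extend both lists to length $j+2$, which determines the answer. After $k$ queries, at most $n-2$ vectors of each basis are fixed. We can therefore complete the bases so that the output $y$ is orthogonal to $V_n$.

Write $y$ in the basis $(V_i)$, and put $s=Ty-8e_1$. Then $\|s\|=16\|A^TJ(b-Ay)\|$. Since $y_n=0$, rows $2,\dots,n$ give
$$
y_j=-\sum_{i>j}(i-j)s_i,\qquad\text{so}\qquad\|y\|\le\tfrac12n^2\|s\|.
$$
Also $8\le4\|y\|+\|s\|$. These two inequalities yield $1+\|y\|\le n^2\|s\|$, and (5.1) completes the proof. ∎

For small $\delta+\varepsilon$, such a method thus needs $\Omega((\delta+\varepsilon)^{-1/2})$ products to guarantee $\eta\le60\varepsilon$ on all problems with margin at least $\delta$. This matches Theorem 2 up to the logarithmic factors.

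The following example shows that the search for $\alpha$ cannot be replaced by a choice made in advance.

**Example 1.** Fix $\alpha\in[\varepsilon,\frac12]$ and $\beta=\varepsilon^2/\alpha$. Let $x$ come from the exact solution of (2.3).

First take $p=q=n=1$, $A=(\frac12,\frac14)^T$ and $b=(0,1)^T$. Then
$$
x=-\Big(\frac{1+\alpha}{1-\alpha}-\frac14+4\beta(1+\alpha)\Big)^{-1},\qquad|x|\le\big(\tfrac34+2\alpha\big)^{-1}.
$$
Hence $|A^TJ(b-Ax)|=\frac14-\frac3{16}|x|\ge\frac27\alpha$, and (5.1) gives $\eta(x)\ge\alpha/25$.

Next take $p=n=2$, $q=0$, $A=\operatorname{diag}(1,\sigma)$ and $b=e_2$, where $\sigma^2=(1-\alpha)\beta$. Then $x=e_2/(2\sigma)$ and $\|b-Ax\|=\frac12$. If $\eta(x)<\sigma$, the perturbed matrix is nonsingular, so the perturbed residual vanishes. This forces $\frac12\le\eta(x)(1+\|x\|)$. In either case, $\eta(x)\ge\sigma/3\ge\sqrt\beta/5$.

Since $\max(\alpha,\sqrt\beta)\ge(\alpha\beta)^{1/3}=\varepsilon^{2/3}$, every fixed $\alpha$ gives backward error at least $\varepsilon^{2/3}/25$ on one of the two problems. The BBR method gives at most $60\varepsilon$ on both.

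## 6 Conclusions

This paper introduced the BBR method for ILS problems with $A^TJA\succeq0$. Its two regularization parameters are tied by two conditions. The product condition $\alpha\beta=\varepsilon^2$ makes the augmented system solvable in working precision. The balance condition turns the regularization into a perturbation of the data of size $O(\varepsilon)$. As a result, the method is backward stable in the sense of (1.3), with no assumption on rank or conditioning. Its iteration count is optimal up to logarithmic factors in the deterministic model of Theorem 3.

The results are theoretical. The constants have not been optimized, and no numerical experiments are reported. It remains open whether the logarithmic factors can be reduced, and whether the perturbed problem can always be kept convex at the same cost.

## References

1. S. Chandrasekaran, M. Gu, A. H. Sayed, A stable and efficient algorithm for the indefinite linear least-squares problem. *SIAM J. Matrix Anal. Appl.* 20 (1998), 354–362.
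2. H.-A. Diao, T.-Y. Zhou, Backward error and condition number analysis for the indefinite linear least squares problem. arXiv:1612.06655.
3. H. Xu, A backward stable hyperbolic QR factorization method for solving indefinite least squares problem. *J. Shanghai Univ.* 8 (2004), 391–396.
4. A. Bojanczyk, N. J. Higham, H. Patel, Solving the indefinite least squares problem by hyperbolic QR factorization. *SIAM J. Matrix Anal. Appl.* 24 (2003), 914–931.
5. Q. Liu, X. Li, Preconditioned conjugate gradient methods for the solution of indefinite least squares problems. *Calcolo* 48 (2011).
6. Q. Liu, A. Liu, Block SOR methods for the solution of indefinite least squares problems. *Calcolo* 51 (2014), 367–379.
7. M. Kaveh Shaldehi, D. Khojasteh Salkuyeh, Inexact versions of several block-splitting preconditioners for indefinite least squares problems. arXiv:2603.00419.
8. P. Khatun, On a class of block-regularized preconditioned iterative methods for indefinite least-squares problems. arXiv:2608.01273.
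9. E. N. Epperly, M. Meier, Y. Nakatsukasa, Fast randomized least-squares solvers can be just as accurate and stable as classical direct solvers. *Comm. Pure Appl. Math.* 79 (2026), 293–339.
10. R. Xu, Y. Lu, Randomized iterative solver as iterative refinement: a simple fix towards backward stability. arXiv:2410.11115.
11. E. N. Epperly, A. Greenbaum, Y. Nakatsukasa, Stable algorithms for general linear systems by preconditioning the normal equations. arXiv:2502.17767.
12. M. Dereziński, Y. Nakatsukasa, E. Rebrova, Towards universal convergence of backward error in linear system solvers. Preprint (2026).
13. L. El Ghaoui, H. Lebret, Robust solutions to least-squares problems with uncertain data. *SIAM J. Matrix Anal. Appl.* 18 (1997), 1035–1064.
14. S. Chandrasekaran, G. H. Golub, M. Gu, A. H. Sayed, Parameter estimation in the presence of bounded data uncertainties. *SIAM J. Matrix Anal. Appl.* 19 (1998), 235–252.
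15. Å. Björck, *Numerical Methods for Least Squares Problems*. SIAM, 1996.
16. B. Waldén, R. Karlson, J.-G. Sun, Optimal backward perturbation bounds for the linear least squares problem. *Numer. Linear Algebra Appl.* 2 (1995), 271–286.
17. B. T. Polyak, Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4(5) (1964), 1–17.
18. A. Greenbaum, Estimating the attainable accuracy of recursively computed residual methods. *SIAM J. Matrix Anal. Appl.* 18 (1997), 535–551.
19. H. A. van der Vorst, Q. Ye, Residual replacement strategies for Krylov subspace iterative methods for the convergence of true residuals. *SIAM J. Sci. Comput.* 22 (2000), 835–852.
20. N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.
21. A. S. Nemirovsky, Information-based complexity of linear operator equations. *J. Complexity* 8 (1992), 153–175.
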